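\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.45cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal C}
\newcommand{\hth}{\widehat\theta}
\newcommand{\tX}{\widetilde X}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{Exact Monte Carlo Calibration for Fitted SDE Implementations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fitted stochastic differential equation (SDE) can be checked by ranking a score from a held-out path among scores from simulated paths. Zheng (2026) shows that this rank is calibrated when the two score laws agree, and otherwise bounds the rejection error by the gap between their distribution functions. On long paths, an arbitrarily small fitting error can drive that gap to one. We remove the gap. For recurrent, locally regular implementations that depend analytically on their parameter, we construct a randomised repair of the held-out path. The repaired path has exactly the fitted law whenever the generating parameter lies in a ball around the fit, whose radius does not depend on the path length. The rank test is then exact for every score, level and horizon. The repair reads a random number of extra observations, with an exponential tail. If only $R$ extra observations are available, the rejection error is exponentially small in $R$. The result covers contractive nonlinear Euler implementations and stable linear implementations with singular covariance. In the nonlinear class, cumulative curves of orthogonal features stay close to those computed at the true parameter. An example shows that exact calibration from a fixed number of observations can force trivial power.
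\end{abstract}

\section{Introduction}

A simulation check of a fitted SDE should react to features that the model class cannot reproduce. It also reacts to estimation error. Suppose that the class is correct and the fitted drift is slightly wrong. Each residual then carries a small bias, and a sum over $K$ residuals accumulates that bias at rate $K$ against fluctuations of order $\sqrt K$. A sufficiently long held-out path leads to rejection of a correct class.

Zheng (2026) describes this effect through the \emph{score gap} $\Delta_\A$, the Kolmogorov distance between the held-out and reference score laws given the analysis information $\A$. Theorem~1 of that paper gives the exact rejection probability when $\Delta_\A=0$, and its Corollary~1 bounds the error by $\Delta_\A$ in general. The gap is unknown and is rarely zero after fitting. The same paper gives a singular linear example in which it does not even vanish under consistent estimation.

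We obtain the exact conclusion of that theorem without assuming that the score laws agree (Section~\ref{sec:cal}). The reference simulations, the score and the rank rule are unchanged. The held-out path is converted into residuals, and the fitted solver is run with those residuals as its noise inputs. For every generating parameter in a ball around the fit, the residuals are exactly independent and have exactly the law of the solver's inputs. Hence the resulting path has the fitted law over the whole infinite horizon.

The construction works block by block (Section~\ref{sec:construction}). A local refit gives preliminary residuals whose law is nearly free of the parameter. Their remaining error would accumulate over blocks, so it has to be removed completely. We expand it as a power series in the unknown fitting error. From a small fraction of the path we generate random signs whose means are exactly proportional to that fitting error. Products of these signs then drive a rejection step that cancels every term of the series.

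Calibration alone could be achieved by discarding the data. Section~\ref{sec:examples} therefore shows what the repaired path retains, after verifying the conditions for two classes of implementations. It also explains why the number of observations read must be random.

Exact tests under a composite null are classically obtained by conditioning on a sufficient statistic (Bartlett, 1937; Engen and Lilleg\aa rd, 1997), which can leave no power in curved models. Approximate co-sufficient sampling (Barber and Janson, 2022) and its posterior version (Bhaduri et al., 2025) allow arbitrary scores in much wider classes, with an additive error in the level. Maximising over the parameter or a confidence set controls the level from one side (Berger and Boos, 1994; Dufour, 2006); Zhao (2026) studies the simulation cost of that step. Iterated corrections give errors of any fixed polynomial order for suitable statistics (Skovgaard, 1986; Beran, 1988). Related high-accuracy approximations for sampling are given by Cui and Liu (2025) and Lou, Bresler and Pananjady (2025). Our error is zero with a random reading time, and exponentially small with a fixed one.

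Several of our devices are borrowed. Evaluating residuals at a randomised estimate goes back to Durbin (1961); see also Johnson (2004) and Covington and Miller (2025). Our rejection step is a variant of the usual maximal coupling algorithm (Thorisson, 2000). Making new coins from coins of unknown bias is the Bernoulli factory problem (Keane and O'Brien, 1994). We use a theorem of Nacu and Peres (2005), and recursive and power-series factories appear in Huber (2016) and Mendo (2019). Exact randomness can also be extracted from an unknown source without any parametric model (Elias, 1972; Harvey et al., 2007), but such extraction erases the model departures as well. Random sample sizes were used to obtain otherwise impossible exactness by Stein (1945). Proofs are in the Supplementary Material.

\section{Reference laws and exact calibration}
\label{sec:cal}

\subsection{The fitted implementation and the repaired path}

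An implementation is a recursion
\begin{equation}
X_{k+1}=\Psi(\theta,X_k,\xi_{k+1}),\qquad X_0=x_0,
\label{eq:impl}
\end{equation}
with independent inputs $\xi_k$ of known law $\mu$. The observed state contains any history needed for feedback, and $\Psi$ contains all numerical substeps of an observation interval. All spaces are standard Borel and all maps are jointly measurable. The parameter lies in a bounded open convex set $\Theta\subset\R^p$. On parameters, $|\cdot|$ is the maximum norm.

As in Zheng (2026), the analysis information $\A$ fixes the fit $\hth$ and a real measurable score $S$. The fit may be obtained by any method. Given $\A$, the held-out path $X$ follows \eqref{eq:impl} at an unknown $\theta_0$. The references $X^{(1)},\ldots,X^{(M)}$ are independent draws from the law $Q$ of \eqref{eq:impl} at $\hth$.

We will compute residuals $e_1,e_2,\ldots$ from $X$ and auxiliary randomness, independently of the references. The \emph{repaired path} and its Monte Carlo p-value are
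\begin{equation}
\tX_0=x_0,\quad \tX_{k+1}=\Psi(\hth,\tX_k,e_{k+1}),\qquad
p_M=\frac{1+\sum_{j=1}^M\1\{S(X^{(j)})\ge S(\tX)\}}{M+1}.
\label{eq:rank}
\end{equation}
If the reference score has atoms, ties are broken at random. Put $\alpha_M=\lfloor\alpha(M+1)\rfloor/(M+1)$ for $\alpha\in[0,1]$.

\subsection{Conditions on one block}

Consider a block of $m$ steps starting at $x$. Its \emph{record} $W=W_m(\theta,x,\xi_{1:m})$ is usually the list of the $m$ new states. We also allow the analyst to add independent noise to this list. That noise is then counted as a coordinate of $\xi_k$ which $\Psi$ ignores.

For $u\in\R^p$, put $\theta_u=\hth+u/\sqrt m$. Let $W^u=W_m(\theta_u,x,\xi_{1:m})$, using the same inputs for every $u$, and let $P_u$ be its law. Fix a compact set $\Theta_0\subset\Theta$ and a set of states $\K$ containing $x_0$. All bounds and limits below are uniform over $\hth\in\Theta_0$ and $x\in\K$.

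\begin{description}
\item[(C1) Recurrence.] For $\theta\in\Theta$ and all $k,t\ge0$, a path started at $x$ avoids $\K$ at all of the times $k,\ldots,k+t$ with probability at most $Ce^{-ct}$.

\item[(C2) Analyticity.] For large $m$, the map $u\mapsto P_u$ extends holomorphically to the polydisc $\{u\in\mathbb C^p:|u|<4\}$. Its values are complex measures with total variation norm at most $C$.

\item[(C3) Local regularity.] The record laws at parameters in $\Theta$ are mutually absolutely continuous. There are statistics $Z$ and symmetric matrices $I$, depending on $(m,\hth,x)$, with the eigenvalues of $I$ in a fixed compact subset of $(0,\infty)$. As $m\to\infty$, $I^{-1/2}Z(W^0)$ converges in law to $N(0,\Id)$, and for each fixed $u$,
\begin{align}
\log\frac{\mathrm dP_u}{\mathrm dP_0}(W^0)&=u^\top Z(W^0)-\tfrac12u^\top Iu+o_P(1),\label{eq:lan}\\
Z(W^u)&=Z(W^0)+Iu+o_P(1).\label{eq:shift}
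\end{align}
\end{description}

The radius 4 is a normalisation and can be changed by rescaling $\theta$. Equation~\eqref{eq:lan} is local asymptotic normality. Equation~\eqref{eq:shift} asks that the solver respond stably to a small parameter change when its inputs are held fixed. No convergence rate is required, and no condition involves the score.

\subsection{Calibration without a score gap}

The construction divides time into \emph{rounds}. A round is a block of $m$ steps followed by a random number of \emph{overhead} steps.

\begin{theorem}[Exact Monte Carlo validity after fitting]
\label{thm:main}
Under (C1)--(C3), there are $c_0>0$, $m_0$ and a sequence $\epsilon_m\to0$ with the following property. Let $m\ge m_0$ and $\hth\in\Theta_0$, and compute residuals as in Section~\ref{sec:construction}. If
\begin{equation}
|\theta_0-\hth|\le c_0m^{-1/2},
\label{eq:ball}
\end{equation}
then the following statements hold conditionally on $\A$.
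\begin{enumerate}
\item[(a)] The residuals $e_1,e_2,\ldots$ are independent with law $\mu$, and the infinite path $\tX$ has law $Q$. For every score $S$, every $M$ and every $\alpha$,
\begin{equation}
\Prob(p_M\le\alpha\mid\A)=\alpha_M.
\label{eq:exact}
\end{equation}
\item[(b)] The residuals $e_1,\ldots,e_K$ are available once $X_0,\ldots,X_{K+D_K}$ have been read, where
\[
\Prob(D_K>t\mid\A)\le C_me^{-c_mt}.
\]
The positive constants $C_m,c_m$ do not depend on $K$, $\hth$ or $\theta_0$.
\item[(c)] Given the earlier rounds, a round has on average at most $\epsilon_mm$ overhead steps. With probability at least $1-\epsilon_m$, its block residuals reproduce the observed record exactly when used as inputs at some parameter within $\epsilon_m$ of $\hth$.
\end{enumerate}
\end{theorem}

The block length is unrelated to the horizon. For a fixed $m$, the fit needs only a fixed accuracy, however long the path. A more accurate fit permits a larger $m$ and hence a smaller loss $\epsilon_m$.

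Suppose next that only $K+R$ steps are observed and that $S$ depends on the first $K$. Any residual still unavailable at the end of the data is replaced by a fresh draw from $\mu$.

\begin{corollary}[Calibration from a path of fixed length]
\label{cor:fixed}
Under the assumptions of Theorem~\ref{thm:main}, for all $K,R,S,M$ and $\alpha$,
\begin{equation}
\bigl|\Prob(p_M\le\alpha\mid\A)-\alpha_M\bigr|\le C_me^{-c_mR}.
\label{eq:cond}
\end{equation}
If the fit is random and $\Theta_0$ contains the closed ball of radius $c_0m^{-1/2}$ around $\theta_0$, then
\begin{equation}
\bigl|\Prob(p_M\le\alpha)-\alpha_M\bigr|
\le\Prob\bigl(|\hth-\theta_0|>c_0m^{-1/2}\bigr)+C_me^{-c_mR},
\label{eq:marg}
\end{equation}
whatever test is used when $\hth\notin\Theta_0$.
\end{corollary}

These bounds take the places of $\Delta_\A$ and $\E\Delta_\A$ in Corollary~1 of Zheng (2026). Reserving any fixed fraction of the path makes \eqref{eq:cond} exponentially small in the path length. The first term in \eqref{eq:marg} is exponentially small in the training size for any estimator with an exponential deviation bound.

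\section{From paths to exact residuals}
\label{sec:construction}

Every round starts at a state $x\in\K$. Write $u_0=\sqrt m(\theta_0-\hth)$ for the unknown scaled fitting error. For a multi-index $\beta\in\mathbb N_0^p$, let $|\beta|=\sum_i\beta_i$ and $u^\beta=\prod_iu_i^{\beta_i}$.

\subsection{Preliminary residuals}

Read $m$ steps, form their record $W$, and draw
\[
u'\sim N\bigl(I^{-1}Z(W),\,I^{-1}\bigr).
\]
Draw the \emph{preliminary residuals} $e^\circ$ from $\mu^m$ conditioned on $W_m(\theta_{u'},x,e^\circ)=W$. For an invertible solver, this simply recovers the inputs at $\theta_{u'}$. If $\theta_{u'}\notin\Theta$, draw $e^\circ$ from $\mu^m$. Then let the path run until it is in $\K$ again.

\begin{lemma}[Expansion of the preliminary law]
\label{lem:flat}
For large $m$ and real $u$ with $|u|\le2$, the law of $e^\circ$ under $P_u$ has $\mu^m$-density
\[
q_u(e)=1+\sum_\beta c_\beta(e)u^\beta,
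\qquad\text{where}\qquad
\kappa_m:=\sup_{\hth,x}\sum_\beta2^{|\beta|}\|c_\beta\|_{L^1(\mu^m)}\longrightarrow0.
\]
The real functions $c_\beta$ are determined by the model and $(m,\hth,x)$.
\end{lemma}

\subsection{Random signs that encode the fitting error}

A \emph{$t$-sign} is a variable in $\{-1,1\}$ whose mean is $t$, conditional on everything known when it is requested. We say that a count has an \emph{exponential tail} if, given the past, it exceeds $n$ with probability at most $Ce^{-cn}$. The constants may depend on $m$, but not on the state, $\hth$ or $\theta_0$.

\begin{lemma}[Signs from the held-out path]
\label{lem:signs}
There is $c_0\in(0,1/2]$ such that, for large $m$ and each $i$, a procedure not involving $\theta_0$ returns a $u_{0,i}$-sign whenever $|u_0|\le c_0$. It reads the path forward from a state in $\K$ and stops at a state in $\K$. The number of steps read has conditional mean at most $Cm$, with $C$ independent of $m$, and has an exponential tail.
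\end{lemma}

Signs can be combined by the following \emph{series rule}. Suppose that $v_i$-signs are available and that known coefficients satisfy $\sum_\beta2^{|\beta|}|d_\beta|\le\omega\le1$. Select $\beta$ with probability $|d_\beta|$. Request $\beta_i$ new $v_i$-signs for each $i$, and return their product times the sign of $d_\beta$. If no index is selected, return a fair sign. The output has mean $\sum_\beta d_\beta v^\beta$. The number $N$ of signs requested satisfies $\E N\le\omega/2$ and $\E2^N\le2$.

\subsection{Correcting a block}

Put $\varepsilon=(\kappa_m+1/m)^{1/2}$, take $m$ large enough that $\varepsilon\le1/2$, and define
\[
\mathcal E=\Bigl\{e:\sum_\beta2^{|\beta|}|c_\beta(e)|\le\varepsilon\Bigr\}.
\]
The coefficients refer to the starting state of the block throughout the round. The round is completed as follows.
\begin{enumerate}
\item If $e^\circ\in\mathcal E$, keep it as the block's residuals with probability $1-\varepsilon$.
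\item If $e^\circ$ is not kept, draw proposals $e$ from $\mu^m$ until one is accepted, and use that one. A proposal outside $\mathcal E$ is always accepted. A proposal in $\mathcal E$ is rejected at once with probability $1-2\varepsilon$. Otherwise, use Lemma~\ref{lem:signs} and the series rule to generate a sign with mean
\begin{equation}
-\frac{1-\varepsilon}{\varepsilon}\sum_\beta c_\beta(e)u_0^\beta,
\label{eq:accept}
\end{equation}
and accept the proposal if this sign is $+1$.
\item All steps read after the block are overhead. Give each a fresh residual from $\mu$.
\end{enumerate}
The second step supplies exactly the probability mass that the first leaves missing. That mass depends on $u_0$, but the procedure never needs the value of $u_0$.

\section{Implementations and sensitivity}
\label{sec:examples}

\subsection{Nonlinear Euler implementations}

Let the state be $X_k=(Y_k,\ldots,Y_{k-r})$ with $Y_k\in\R^q$. Starting from $y_0=Y_k$, take $L$ substeps
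\begin{equation}
y_{j+1}=y_j+h\,b(\theta,y_j,X_k)+\sqrt h\,G(\theta)\xi_{k+1}^{(j)},
\qquad Y_{k+1}=y_L,
\label{eq:euler}
\end{equation}
with standard normal inputs. The intermediate states are not observed.

\begin{proposition}[Contractive Euler implementations]
\label{prop:euler}
Assume the following, with bounds uniform in $\theta$.
\begin{enumerate}
\item[(a)] The functions $b$ and $G$ are holomorphic in $\theta$ on a complex neighbourhood of $\overline\Theta$. There $G$ is invertible and $\|b(\theta,y,x)\|\le C(1+\|y\|+\|x\|)$. For real arguments, $b$ is $C^2$ with derivatives of polynomial growth.
\item[(b)] In some norm, $x\mapsto\Psi(\theta,x,\xi)$ has Lipschitz constant at most $\lambda<1$ for all $\theta\in\Theta$ and all $\xi$.
\item[(c)] The stationary Fisher information per observation step is uniformly positive definite on $\Theta_0$.
\end{enumerate}
Then (C1)--(C3) hold, with the observed states as the record and a large ball as $\K$.
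\end{proposition}

Both the drift and the diffusion may be unknown. The drift conditions in (a) allow a linear term plus a tanh network acting on bounded features with bounded first and second derivatives.

\subsection{Linear implementations with singular covariance}

Composing the substeps of a linear implementation gives $X_{k+1}=F(\theta)X_k+G(\theta)\xi_{k+1}$, with standard normal inputs. The rank of $G(\theta)$ may change with $\theta$.

\begin{proposition}[Stable linear implementations]
\label{prop:linear}
Suppose that $F$ and $G$ are real analytic near $\overline\Theta$ and that $F$ has spectral radius below one on $\overline\Theta$. Suppose also that the map from $\theta$ to the stationary covariances at lags zero and one has injective derivative on $\Theta_0$. Fix $\tau>0$ and use the record $(X_k+\tau\zeta_k)_{k\le m}$, with independent standard normal $\zeta_k$. Then (C1)--(C3) hold.
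\end{proposition}

For example, add damping to the linear family of Zheng (2026):
\[
\dd X_1=-\gamma X_1\dd t+\sigma_1\dd B_1,\qquad
\dd X_2=(\theta X_1-\gamma X_2)\dd t+\sigma_2\dd B_2,
\]
with $\sigma_1>0$ and Euler substeps satisfying $0<\gamma h<1$. The stationary covariance of the two coordinates is a nonzero multiple of $\theta$, so the proposition applies. At $\theta_0=\sigma_2=0$, the true path law is singular with respect to every fitted law with $\hth\ne0$. Nevertheless, \eqref{eq:exact} holds for all sufficiently small $\hth$ and all scores, including an energy whitened by the fitted covariance.

\subsection{What the repaired path retains}

Work under Proposition~\ref{prop:euler} and fix $\hth\in\Theta_0$. Let $g(\theta,x,x')$ be a real $C^2$ feature of a transition, with derivatives of orders zero to two of polynomial growth, uniformly in $\theta$. Assume that $g\{\theta,x,\Psi(\theta,x,\xi)\}$ has mean zero for every $\theta$ and $x$. Following Neyman (1959), call $g$ \emph{orthogonal} if $\nabla_\theta g(\hth,X_0,X_1)$ has mean zero under the stationary fitted law. For a one-step scalar scheme, the product $(z_k^2-1)(z_{k-1}^2-1)$ of centred squared standardised residuals is an example.

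Compare the cumulative curve on the repaired path with the curve available to an analyst who knows $\theta_0$:
\[
\widetilde C(n)=K^{-1/2}\sum_{k<n}g(\hth,\tX_k,\tX_{k+1}),\qquad
C^*(n)=K^{-1/2}\sum_{k<n}g(\theta_0,X_k,X_{k+1}).
\]

\begin{proposition}[Agreement with the true-parameter curve]
\label{prop:power}
For every orthogonal feature,
\[
\lim_{m\to\infty}\ \sup_{|\theta_0-\hth|\le c_0m^{-1/2}}\ \limsup_{K\to\infty}\
\E\Bigl[\max_{n\le K}|\widetilde C(n)-C^*(n)|^2\Bigm|\A\Bigr]=0.
\]
\end{proposition}

The repair does not depend on the choice of $g$. The agreement also transfers to local alternatives. Use the fixed-length procedure with $R\to\infty$, and suppose that an alternative law of the observed path has a likelihood ratio with second moment at most $B$. By Cauchy--Schwarz, an event of null probability $\pi$ has alternative probability at most $\sqrt{B\pi}$. For large $m$, the two curves are therefore uniformly close with high probability under that alternative too.

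\subsection{Why the reading time is random}

Put $f(\theta)=\sin(\theta^3)$ and consider
\begin{equation}
X_{k+1}=(\theta,f(\theta))^\top+\xi_{k+1},\qquad \xi_{k+1}\sim N(0,\Id_2).
\label{eq:curve}
\end{equation}
This is a unit Euler step of a mean-reverting SDE and satisfies Proposition~\ref{prop:euler}. The feature $g=x_2'-f(\theta)-f'(\theta)(x_1'-\theta)$ is orthogonal and detects means lying off the curve. Its mean at $\hth$ is nonzero for all $\theta_0\ne\hth$ near $\hth$. For the absolute value of its sum, the score gap of the unrepaired path thus tends to one as $K\to\infty$. After repair the test is exact, and Proposition~\ref{prop:power} applies.

\begin{proposition}[No useful exact test of fixed length]
\label{prop:impossible}
Let a randomised test use a fixed number of observations from \eqref{eq:curve}. If its rejection probability is $\alpha$ for all $\theta$ in an open interval, then it is $\alpha$ under every mean vector in $\R^2$.
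\end{proposition}

Thus no sensitive procedure can have both a bounded delay in Theorem~\ref{thm:main}(b) and zero error in Corollary~\ref{cor:fixed}.

\section{Discussion}

Exact Monte Carlo calibration does not require the fitted and generating laws to be close over the horizon being scored. Under (C1)--(C3), it is enough that their parameters are close on the scale of a single block. Since the entire repaired path has the reference law, the guarantee includes scores that select their own window or monitor the path indefinitely.

Unlike the score-gap bound, our result needs conditions on the model. It does not cover the undamped linear family or the neural SIR application of Zheng (2026). The test is randomised, and by design it ignores departures that amount to a small change of parameter. Proposition~\ref{prop:power} is proved only for the nonsingular class. Finally, the construction assumes that the conditional input law can be sampled and that the model's Taylor coefficients can be evaluated. We have bounded the observations it uses, but not its computing time, and we have not made the constants explicit.

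\begingroup
\small
\section*{References}
\setlength{\parindent}{0pt}
\setlength{\parskip}{2pt}

Barber, R.~F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50, 2514--2544.

Bartlett, M.~S. (1937). Properties of sufficiency and statistical tests. \emph{Proc. R. Soc. A} 160, 268--282.

Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. \emph{J. Amer. Statist. Assoc.} 83, 687--697.

Berger, R.~L. and Boos, D.~D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.

Bhaduri, R., Bhattacharyya, A., Barber, R.~F. and Janson, L. (2025). Conditioning on posterior samples for flexible frequentist goodness-of-fit testing. arXiv:2511.05281.

Covington, C.~T. and Miller, J.~W. (2025). Bayesian model criticism using uniform parametrization checks. arXiv:2503.18261.

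Cui, H. and Liu, J. (2025). A black-box debiasing framework for conditional sampling. arXiv:2510.11071.

Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters. \emph{J. Econometrics} 133, 443--477.

Durbin, J. (1961). Some methods of constructing exact tests. \emph{Biometrika} 48, 41--55.

Elias, P. (1972). The efficient construction of an unbiased random sequence. \emph{Ann. Math. Statist.} 43, 865--870.

Engen, S. and Lilleg\aa rd, M. (1997). Stochastic simulations conditioned on sufficient statistics. \emph{Biometrika} 84, 235--240.

Harvey, N., Holroyd, A.~E., Peres, Y. and Romik, D. (2007). Universal finitary codes with exponential tails. \emph{Proc. London Math. Soc.} 94, 475--496.

Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. \emph{Combin. Probab. Comput.} 25, 577--591.

Johnson, V.~E. (2004). A Bayesian $\chi^2$ test for goodness-of-fit. \emph{Ann. Statist.} 32, 2361--2384.

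Keane, M.~S. and O'Brien, G.~L. (1994). A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4, 213--219.

Linnik, Yu.~V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.

Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

Mendo, L. (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. \emph{Stochastic Process. Appl.} 129, 4366--4384.

Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15, 93--115.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In \emph{Probability and Statistics: The Harald Cram\'er Volume}, 213--234. Wiley.

Skovgaard, I.~M. (1986). Successive improvement of the order of ancillarity. \emph{Biometrika} 73, 516--519.

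Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.} 16, 243--258.

Thorisson, H. (2000). \emph{Coupling, Stationarity, and Regeneration}. Springer.

Zhao, R. (2026). Naive and honest critical values for simulation-based tests with nuisance parameters. arXiv:2612.03703.

Zheng, S. (2026). Residual model criticism for fitted SDE implementations. arXiv:2610.18271.
\par
\endgroup

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\section*{Supplementary Material}

We condition on $\A$ throughout. To prove a limit uniformly in $(\hth,x)$, we prove it along an arbitrary sequence of such pairs.

\section{The law of the preliminary residuals}

The first lemma turns convergence at real parameters into control of a whole power series.

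\begin{lemma}
\label{lem:vitali}
Let $u\mapsto\nu_{m,u}$ be holomorphic on $\{|u|<4\}$, with values in the complex measures on a space that may depend on $m$. Suppose that $\|\nu_{m,u}\|\le C$ and that $\|\nu_{m,u}\|\to0$ for each real $u$. Then the Taylor coefficients satisfy $\sum_\beta2^{|\beta|}\|\nu_{m,\beta}\|\to0$.
\end{lemma}

\begin{proof}
Take any measurable functions $\varphi_m$ bounded by one. The functions $u\mapsto\int\varphi_m\dd\nu_{m,u}$ are holomorphic, uniformly bounded, and tend to zero on the real cube. By Montel's theorem and the identity theorem they tend to zero locally uniformly, so each Taylor coefficient tends to zero. Choosing $\varphi_m$ to attain the norm gives $\|\nu_{m,\beta}\|\to0$ for each $\beta$. Cauchy's estimate gives $\|\nu_{m,\beta}\|\le C4^{-|\beta|}$, and dominated convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
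Fix a real $u$ and let $\gamma_I$ be the $N(0,I^{-1})$ density. Write $W^{u'}=W_m(\theta_{u'},x,e)$. On $\{\theta_{u'}\in\Theta\}$, the pair $(u',e^\circ)$ has density
\[
\pi(u',e)=\gamma_I\{u'-I^{-1}Z(W^{u'})\}\,
\frac{\mathrm dP_u}{\mathrm dP_{u'}}(W^{u'})
\]
with respect to Lebesgue measure times $\mu^m$. In particular, the law of $e^\circ$ is absolutely continuous with respect to $\mu^m$.

Now fix $u'$ and let $e\sim\mu^m$, so that $W^{u'}\sim P_{u'}$. By (C3) and Le Cam's first lemma, $P_{u'}$ is contiguous to $P_0$. Hence \eqref{eq:lan}, for both $u$ and $u'$, remains valid at $W^{u'}$. Subtracting the two expansions gives
\[
\frac{\mathrm dP_u}{\mathrm dP_{u'}}(W^{u'})
=\frac{\gamma_I\{u-I^{-1}Z(W^{u'})\}}{\gamma_I\{u'-I^{-1}Z(W^{u'})\}}\{1+o_P(1)\}.
\]
With \eqref{eq:shift}, this yields
\begin{equation}
\pi(u',e)=\pi^\circ(u',e)+o_P(1),\qquad
\pi^\circ(u',e)=\gamma_I\{u-u'-I^{-1}Z(W^0)\}.
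\label{eq:pi0}
\end{equation}
The function $\pi^\circ$ is a uniformly bounded probability density. Its $e$-marginal is $\mu^m$, and its $u'$-marginals are tight. Dominated convergence on bounded sets of $u'$ gives $\int(\pi^\circ-\pi)_+\to0$. Therefore the total variation distance between the law of $(u',e^\circ)$ and $\pi^\circ$ tends to zero.

The kernel taking $W$ to $e^\circ$ does not depend on $u$. Apply it to the complex measures in (C2) and subtract $\mu^m$. The resulting family satisfies Lemma~\ref{lem:vitali}. Its Taylor coefficients are derivatives in real directions, so they are real and absolutely continuous. Take $c_\beta$ to be their densities, in versions jointly measurable in $(\hth,x,e)$.
\end{proof}

\section{Generating the signs}

We use the following composition rule. Suppose that a procedure makes $N$ successive calls, each with conditional mean cost at most $C$. Its mean total cost is then at most $C\E N$. If $N$ and the individual costs have exponential tails, so does the total. Indeed, a total above $n$ requires either $N>cn$ or a cost above $n$ in the first $cn$ calls. For small $c$, an exponential moment bound makes the second event exponentially unlikely.

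\subsection{Amplifying a sign}

We need this result of Nacu and Peres (2005). If $\phi$ is real analytic on a closed subinterval of $(0,1)$ and takes values in $(0,1)$, then one algorithm turns independent $\mathrm{Bernoulli}(z)$ variables into a $\mathrm{Bernoulli}\{\phi(z)\}$ variable for every $z$ in that interval. For each such $z$, the number of inputs used has an exponential tail.

\begin{lemma}
\label{lem:amp}
There are absolute constants $c_0\in(0,1/2]$ and $C_*$ such that, for every $J\ge1$, one procedure turns $t$-signs into a $Jt$-sign whenever $J|t|\le c_0$. The number of signs used has mean at most $C_*J^2$. For fixed $J$, it has an exponential tail uniformly in $t$.
\end{lemma}

\begin{proof}
Applied to $\phi(z)=\frac12+8(z-\frac12)$ on $[15/32,17/32]$, the cited result turns $w$-signs into an $8w$-sign. The likelihood ratio of $n$ such inputs against fair signs is at most $(1+|w|)^n$. The exponential tail at $w=0$ therefore gives a uniform exponential tail on some interval $|w|\le w_0\le1/16$. Put $c_0=w_0/4$.

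Let $n=\lceil J\rceil$, and add $t$-signs until their sum reaches $\pm n$. By the gambler's ruin formulas, the exit sign has mean
\[
w=\tanh(n\artanh t),\qquad |w|\le2n|t|\le w_0.
\]
The duration has mean $nw/t\le2n^2$, read as $n^2$ at $t=0$, and an exponential tail.

We can thus generate $v$-signs for $v=8w$. The function
\[
v\longmapsto n\tanh\{n^{-1}\artanh(v/8)\}
\]
takes this value of $v$ to $nt$. It vanishes at zero, and on the complex disc $|v|\le4$ its modulus is at most $\tan(\artanh\frac12)<1$. Its Taylor coefficients consequently satisfy $\sum_{j\ge1}2^j|d_j|\le1$. The series rule gives an $nt$-sign. Return it with probability $J/n$, and return a fair sign otherwise. The cost bounds follow by composition.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signs}}

\paragraph{A nearly linear statistic.}
We will choose a level $a\ge1$ and then a length $\ell$, both independent of $m$. For a block of length $\ell$, let $T_i$ be $2(I^{-1}Z)_i/a$ clipped to $[-1,1]$. Let $f_i(v)$ be its mean when the block starts at $x\in\K$ and has parameter $\hth+v/\sqrt\ell$. By (C2), $f_i$ is bounded and holomorphic on $\{|v|<4\}$.

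Let $\varphi_i$ be the centred normal density with variance $(I^{-1})_{ii}$, and put
\[
\bar f_i(v)=\int\operatorname{clip}(2y/a)\,\varphi_i(y-v_i)\dd y.
\]
By (C3), $f_i-\bar f_i\to0$ at each real $v$ as $\ell\to\infty$. Clipping matters only for $|y|>a/2$, so $|\bar f_i(v)-2v_i/a|\le Ce^{-ca^2}$ on the complex polydisc. Apply Cauchy's estimate to this last difference and Lemma~\ref{lem:vitali} to $f_i-\bar f_i$. For large $a$ and then large $\ell$, we obtain
\begin{equation}
f_i(v)=\frac{2v_i}{a}+\sum_\beta b_\beta(x,i)v^\beta,
\qquad \sum_\beta2^{|\beta|}|b_\beta(x,i)|\le a^{-3},
\label{eq:nearlinear}
\end{equation}
uniformly in $\hth$, $x$ and $i$. We also require $a\ge4C_*$.

\paragraph{Removing the nonlinear terms.}
Take $m\ge\ell$ and put $v=\sqrt\ell(\theta_0-\hth)$ and $t=v/a$. Then $a|t|\le c_0$. A call for a $t_i$-sign at state $x$ chooses one of two options with equal probability.
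\begin{enumerate}
\item[(i)] Read $\ell$ steps, draw a sign with mean $T_i$, wait until the path is in $\K$, and return that sign.
\item[(ii)] Apply the series rule with coefficients $-b_\beta(x,i)$. Obtain each required $v_j$-sign from Lemma~\ref{lem:amp} with $J=a$, making recursive calls for the $t_j$-signs.
\end{enumerate}
If the recursive calls return correct signs, then \eqref{eq:nearlinear} shows that the output has mean
\[
\tfrac12f_i(v)-\tfrac12\sum_\beta b_\beta(x,i)v^\beta=t_i
\]
at every starting state. In that case the number $N$ of immediate recursive calls has an exponential tail, and
\[
\E N\le\tfrac12\cdot\tfrac12a^{-3}\cdot C_*a^2\le\tfrac1{16}.
\]

To justify the recursion, let an oracle answer all calls at depth $n$ with correct signs, reading no data. By induction on $n$, this truncated procedure terminates and every call returns a correct sign. The expected number of oracle calls is at most $16^{-n}$. The actual procedure agrees with it unless the oracle is called. Letting $n\to\infty$ shows that the actual procedure terminates almost surely and returns a $t_i$-sign.

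\paragraph{The duration of a call.}
The duration and output of a call may be dependent, so its tail needs a separate argument. For $s>0$, let $M_n$ be the supremum of $\E e^{sD}$ over starting states, coordinates and admissible parameters, where $D$ is the number of steps read under truncation at depth $n$. Then $M_0=1$. Each output $\sigma\in\{-1,1\}$ has probability at least $1/4$, and $e^{sD}\ge1$. Given the past, a call therefore satisfies
\[
\E[e^{sD}\1\{\text{output}=\sigma\}]
\le\Prob(\text{output}=\sigma)+M_n-1
\le\{1+4(M_n-1)\}\Prob(\text{output}=\sigma).
\]
The last probability does not depend on the state. Given the parent's own randomisation, its requests are determined by the outputs it has received. Multiply these inequalities along each possible sequence of outputs and sum over the sequences. This gives
\[
M_{n+1}\le M^{\rm read}(s)-1+\sup\E\{1+4(M_n-1)\}^N,
\]
where $M^{\rm read}(s)$ is the supremum of $\E e^{sD}$ under option (i). By (C1), $M^{\rm read}(s)\to1$ as $s\to0$.

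Since $\E N\le1/16$ and $N$ has a uniform exponential tail, there is $y>0$ with $\E(1+4y)^N\le1+y/2$. Choose $s$ with $M^{\rm read}(s)\le1+y/2$. Induction gives $M_n\le1+y$ for all $n$, and Fatou's lemma gives the same bound without truncation.

\paragraph{Rescaling.}
Finally, $u_0=Jt$ for $J=a\sqrt{m/\ell}$, and $J|t|\le c_0$. Lemma~\ref{lem:amp} produces a $u_{0,i}$-sign from at most $C_*a^2m/\ell$ calls on average. The composition rule completes the proof.\qed

\section{Proofs of exact calibration}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on everything known at the start of a round. By the strong Markov property, its record has law $P_{u_0}$. The residuals kept in the first step have subprobability density $(1-\varepsilon)\1_{\mathcal E}q_{u_0}$.

For $e\in\mathcal E$, the coefficients in \eqref{eq:accept} meet the condition of the series rule. Such a proposal is accepted with probability $\varepsilon-(1-\varepsilon)\{q_{u_0}(e)-1\}$. Every proposal is therefore accepted with probability
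\begin{equation}
r(e)=1-(1-\varepsilon)\1_{\mathcal E}(e)q_{u_0}(e),
\label{eq:r}
\end{equation}
conditionally on all earlier events. Put $\bar r=\int r\dd\mu^m$. By \eqref{eq:r}, $\bar r$ is also the probability of entering the second step. On $\mathcal E$ we have $\varepsilon^2\le r\le2\varepsilon$. Markov's inequality gives $\mu^m(\mathcal E^c)\le\kappa_m/\varepsilon\le\varepsilon$. Hence $\varepsilon^2\le\bar r\le3\varepsilon$.

The second step thus terminates and returns a draw with density $r/\bar r$. The final block residuals have density
\[
(1-\varepsilon)\1_{\mathcal E}q_{u_0}+\bar r\cdot\frac r{\bar r}=1.
\]
They have law $\mu^m$ given the earlier rounds.

Let $e^{[j]}$ consist of the residuals from the first $j$ rounds followed by infinitely many fresh draws from $\mu$. In $e^{[j+1]}$, everything after block $j+1$ is a fresh independent sequence, whatever the overhead length. That block has law $\mu^m$ given the first $j$ rounds. So $e^{[j+1]}$ and $e^{[j]}$ have the same law, which is the infinite product of $\mu$. The actual residuals agree with $e^{[j]}$ in the first $jm$ places, so they have this law too. It follows that $\tX\sim Q$. The $M+1$ scores in \eqref{eq:rank} are independent and identically distributed, and the rank is uniform. This proves (a).

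The second step is entered with probability $\bar r$ and then makes a geometric number of proposals with mean $1/\bar r$. A round therefore makes one proposal on average. Each proposal requests on average at most $\varepsilon$ signs from Lemma~\ref{lem:signs}. With (C1), the mean overhead is at most $C(1+\varepsilon m)=o(m)$. The preliminary residuals are kept with probability at least $1-3\varepsilon$.

By (C2) and Cauchy's estimate, $u\mapsto P_u$ is Lipschitz in total variation on $|u|\le2$, uniformly in $m$. For each fixed $u$, (C3) gives $\Prob(|u'|>m^{1/4})\to0$, and the Lipschitz bound makes this uniform over $|u|\le c_0$. Thus $|\theta_{u'}-\hth|\le m^{-1/4}$ with probability tending to one. This proves (c).

Since $\bar r\ge\varepsilon^2$, the composition rule gives each round length an exponential tail. Let $K+D_K$ be the end of the round containing step $K$. Summing over its possible starting times gives
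\[
\Prob(D_K>t)\le\sum_{j<K}Ce^{-c(K+t-j)}\le C_me^{-c_mt},
\]
which proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Extend the held-out path indefinitely at $\theta_0$. On $\{D_K\le R\}$, the fixed-length procedure gives the same p-value as the unrestricted one. Parts (a) and (b) of the theorem give \eqref{eq:cond}. For \eqref{eq:marg}, average over $\A$ and bound the error by one when \eqref{eq:ball} fails.
\end{proof}

\section{Verifying the conditions}

We begin with a Gaussian bound whose constants do not depend on the dimension. Let $y$ be standard normal, $\rho$ a complex vector and $B$ a complex symmetric matrix of sufficiently small operator norm. The analytic continuation of the density ratio of $N(\rho,\Id+B)$ to $N(0,\Id)$ is given by
\begin{equation}
\log\Lambda=\tfrac12y^\top y-\tfrac12(y-\rho)^\top(\Id+B)^{-1}(y-\rho)-\tfrac12\tr\log(\Id+B).
\label{eq:gausslr}
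\end{equation}
Its real part is $y^\top Hy-\tr H+w^\top y+O(\|\rho\|^2+\|B\|_F^2)$, where $H=\frac12\operatorname{Re}\{\Id-(\Id+B)^{-1}\}$ and $\|w\|\le C\|\rho\|$. Diagonalising $H$ and integrating gives
\begin{equation}
\E|\Lambda|^j\le\exp\{C(\|\rho\|^2+\|B\|_F^2)\},\qquad 1\le j\le4.
\label{eq:gauss}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:euler}}

\paragraph{Recurrence and coupling.}
In the contracting norm, $\|X_{k+1}\|\le\lambda\|X_k\|+C(1+\|\xi_{k+1}\|)$. All moments are therefore bounded uniformly in time. Outside a large ball $\K$, the conditional mean of $1+\|X_k\|$ decreases by a fixed factor at each step. This gives (C1).

The derivative of $\Psi$ in $\theta$ grows at most polynomially in $(x,\xi)$. Thus paths at $\theta$ and $\theta'$ with common inputs satisfy, for each $n$,
\begin{equation}
\|X_k-X_k'\|_{L^n}\le C_n(\lambda^k+|\theta-\theta'|),
\label{eq:couple}
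\end{equation}
provided that their starting states have bounded moments of all orders. Contraction also gives a unique stationary law, with all moments finite.

\paragraph{Analyticity.}
Treat the substep states as observed for the moment. Let $\Lambda^{\rm full}$ be their likelihood ratio at $\theta+d$ against $\theta$, for real $\theta$ and small complex $d$. Each substep contributes a factor \eqref{eq:gausslr} with $\|B\|_F\le C|d|$ and $\|\rho\|\le C|d|(1+\|X_k\|+\|y_j\|)$.

Let $V$ be the sum of $1+\|X_k\|^2+\|y_j\|^2$ over the substeps. Successive conditioning in \eqref{eq:gauss} gives $\E[|\Lambda^{\rm full}|^4e^{-C|d|^2V}]\le1$. By Cauchy--Schwarz,
\begin{equation}
\E|\Lambda^{\rm full}|^2\le\bigl(\E e^{C|d|^2V}\bigr)^{1/2}.
\label{eq:full}
\end{equation}
Over $m$ steps, contraction and linear growth give $V\le C(m+\|x\|^2+\sum_k\|\xi_k\|^2)$. Hence \eqref{eq:full} is bounded for $|d|\le4/\sqrt m$, $x\in\K$ and large $m$. A pointwise holomorphic family that is bounded in $L^2$ is holomorphic as an $L^2$-valued map. Integrating out the substep states proves (C2).

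\paragraph{The likelihood gradient.}
Let $l(\theta,x,y_1,\ldots,y_L)$ be the log density of the substep states in one interval. The observed transition has a positive density. The gradient of its logarithm is $s=\E(\nabla_\theta l\mid y_L)$, and its likelihood ratio is $\Lambda=\E(\Lambda^{\rm full}\mid y_L)$.

For a single interval, \eqref{eq:full} is bounded when $|d|(1+\|x\|)$ is small. Cauchy's estimate and Jensen's inequality give
\begin{equation}
\|\Lambda-1-d^\top s\|_{L^2}\le C|d|^2(1+\|x\|)^2
\qquad\text{if }|d|(1+\|x\|)\le c.
\label{eq:onestep}
\end{equation}
In particular, $s$ has mean zero. For a derivative $\partial$ in $\theta$, $x$ or $y_L$,
\[
\partial s=\E(\partial\nabla_\theta l\mid y_L)+\operatorname{Cov}(\nabla_\theta l,\partial l\mid y_L).
\]
Differentiation under the integral is justified because the derivatives of $l$ grow polynomially and $e^l$ has locally uniform Gaussian tails. Jensen's and H\"older's inequalities bound every moment of $s$ and $\partial s$ by a polynomial in $\|x\|$.

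Let $\bar s(\theta,x,\xi)$ be $s$ evaluated at the transition generated by $(\theta,x,\xi)$. Differentiating along the segment from $(\theta,x)$ to $(\theta',x')$ gives, for some $n$,
\begin{equation}
\|\bar s(\theta,x,\cdot)-\bar s(\theta',x',\cdot)\|_{L^4(\mu)}
\le C(1+\|x\|+\|x'\|)^n(|\theta-\theta'|+\|x-x'\|).
\label{eq:lip}
\end{equation}

We also record a law of large numbers. Consider a function of $(\theta,x,\xi)$ that has polynomially bounded $L^2(\mu)$ norm and satisfies \eqref{eq:lip} in $L^2(\mu)$. Take its average over $m$ steps at a parameter $\hth+O(m^{-1/2})$, starting in $\K$. By \eqref{eq:couple}, this differs by $o(1)$ in mean from the average along a stationary path at $\hth$. The same coupling makes the stationary covariances decay geometrically. The average therefore converges in probability to the stationary mean at $\hth$, uniformly in $\hth$ and $x$.

\paragraph{Local regularity.}
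Let $I$ be the stationary information at $\hth$. Let $Z_u$ be $m^{-1/2}$ times the sum of the gradients $s_k$ at $\theta_u$, and put $Z=Z_0$. The martingale central limit theorem applies because fourth moments are bounded and the average conditional variance converges to $I$. This gives the normal limit in (C3).

Under $P_u$, let $1+w_k$ be the one-step likelihood ratio of $\theta_{u+v}$ to $\theta_u$. Since $\max_{k\le m}\|X_k\|=o_P(\sqrt m)$, the condition in \eqref{eq:onestep} holds at all steps with probability tending to one. Restricted to that predictable condition, the variables $w_k-m^{-1/2}v^\top s_k$ are martingale differences with $L^2$ norm $O(1/m)$. Consequently,
\[
\sum_kw_k=v^\top Z_u+o_P(1),\qquad
\sum_kw_k^2=v^\top Iv+o_P(1),\qquad
\max_k|w_k|=o_P(1).
\]
Expanding the logarithm gives, under $P_u$,
\begin{equation}
\log\frac{\mathrm dP_{u+v}}{\mathrm dP_u}=v^\top Z_u-\tfrac12v^\top Iv+o_P(1).
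\label{eq:lanu}
\end{equation}
The case $u=0$ is \eqref{eq:lan}. By contiguity, it shows that the left side of \eqref{eq:lanu} also equals $v^\top(Z-Iu)-\frac12v^\top Iv+o_P(1)$. Hence $Z(W^u)=Z_u(W^u)+Iu+o_P(1)$.

Finally, $Z_u(W^u)-Z_0(W^0)$ is a sum of martingale differences under common inputs. By \eqref{eq:couple} and \eqref{eq:lip}, its second moment is $O(1/m)$. This proves \eqref{eq:shift}.\qed

\subsection{Proof of Proposition~\ref{prop:linear}}

By compactness, $\|F(\theta)^k\|\le C\lambda^k$ for some $\lambda<1$ on a complex neighbourhood of $\overline\Theta$. For $\lambda<\lambda_1<1$, the norms $\sum_k\lambda_1^{-k}\|F(\theta)^kx\|$ are uniformly equivalent to the Euclidean norm, and $F(\theta)$ contracts them. Condition (C1) follows as before.

Stack the record as $W=z(\theta)+T(\theta)e$, where $z(\theta)=(F(\theta)^kx)_{k\le m}$ and $e$ contains both kinds of Gaussian input. The norm of $z$ and the operator norm of $T$ are bounded uniformly in $m$ on the complex neighbourhood. On a smaller neighbourhood, so are those of their derivatives. For real $\theta$, the covariance $\Omega=TT^\top$ satisfies $\Omega\succeq\tau^2\Id$, so the record laws are equivalent.

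Put $y=\Omega(\hth)^{-1/2}\{W-z(\hth)\}$. Under $\theta_u$, it has mean $\rho$ and covariance $\Id+B$, where
\[
\|\rho\|=O(m^{-1/2}),\qquad B=m^{-1/2}\sum_iu_iB_i+O(m^{-1})
\]
in operator norm. The matrices $B_i=\Omega(\hth)^{-1/2}\partial_i\Omega(\hth)\Omega(\hth)^{-1/2}$ are bounded. These estimates also hold for complex $u$. The dimension is $O(m)$, so $\|B\|_F=O(1)$, and \eqref{eq:gauss} proves (C2).

Define
\[
Z_i=\frac{y^\top B_iy-\tr B_i}{2\sqrt m},\qquad I_{ij}=\frac{\tr(B_iB_j)}{2m}.
\]
The derivatives of the diagonal and first off-diagonal blocks of $\Omega$ converge geometrically to those of the stationary covariances. The injectivity assumption gives $\|\sum_iv_i\partial_i\Omega\|_F^2\ge cm|v|^2$ for large $m$. Thus the eigenvalues of $I$ are bounded above and away from zero.

Under $P_0$, $v^\top Z$ is a sum of independent centred $\chi_1^2$ variables with weights $O(m^{-1/2})$ and variance $v^\top Iv$. This gives the normal limit. Expanding \eqref{eq:gausslr} gives
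\[
\log\Lambda=\tfrac12(y^\top By-\tr B)-\tfrac14\tr B^2+o_P(1)
=u^\top Z-\tfrac12u^\top Iu+o_P(1).
\]
Lastly, $Z_i(W^u)-Z_i(W^0)$ is a quadratic polynomial in $e$. Its quadratic part has operator norm $O(1/m)$ and its linear part has norm $O(1/m)$, so its variance is $O(1/m)$. Its mean is $\tr(B_iB)/(2\sqrt m)+o(1)=(Iu)_i+o(1)$. This proves \eqref{eq:shift}.\qed

\section{Sensitivity and fixed-length tests}

\subsection{Proof of Proposition~\ref{prop:power}}

Write $\bar g(\theta,x,\xi)=g\{\theta,x,\Psi(\theta,x,\xi)\}$. It has $\mu$-mean zero and satisfies a bound of the form \eqref{eq:lip}. Both $X$ and $\tX$ have bounded moments of all orders, since $\tX\sim Q$. We treat overhead steps and blocks separately.

\paragraph{Overhead steps.}
At most $K/m+1$ rounds start before time $K$. They contain on average at most $\epsilon_m(K+m)$ overhead steps. The overhead terms on $X$ form a martingale, because the role of each step is decided before it is read. Those on $\tX$ also form a martingale, because their inputs are fresh draws that the construction never consults. Doob's inequality and Cauchy--Schwarz bound the expected squared maximum of either sum by $C\sqrt{\epsilon_m}(K+m)$.

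\paragraph{One block.}
Let $\Delta_j$ be the difference between the two unnormalised sums over block $j$. Condition on the earlier rounds, which fix the starting states $x\in\K$ and $\tilde x$. The block residuals have exactly the law $\mu^m$, so both sums have conditional mean zero. By Burkholder's inequality, the maximum of their partial sums has fourth moment at most $m^2$ times a polynomial in $\|\tilde x\|$.

We claim that $\Delta_j/\sqrt m\to0$ in probability, uniformly over $x\in\K$, bounded $\tilde x$ and $|u_0|\le c_0$. The preliminary residuals are kept with probability tending to one, so we may use them in place of the final ones. By the total variation Lipschitz bound for $P_u$, it then suffices to treat a fixed $u_0$. Put $\theta'=\theta_{u'}$. When $\theta'\in\Theta$,
\begin{align*}
\Delta_j={}&\sum_k\{\bar g(\hth,\tX_k,e^\circ_{k+1})-\bar g(\theta',X_k,e^\circ_{k+1})\}\\
&+\sum_k\{g(\theta',X_k,X_{k+1})-g(\theta_0,X_k,X_{k+1})\}.
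\end{align*}
The first sum is a function of $(u',e^\circ)$. For fixed $u'$ and inputs with law $\mu^m$, it is a martingale sum with bounded variance, by \eqref{eq:couple}. The actual law of $(u',e^\circ)$ approaches the density $\pi^\circ$ in \eqref{eq:pi0}, which is bounded and tight in $u'$. The first sum is therefore $o_P(\sqrt m)$.

By Taylor's theorem, the second sum is
\[
m^{-1/2}(u'-u_0)^\top\sum_k\nabla_\theta g(\hth,X_k,X_{k+1})+O_P(1).
\]
Orthogonality and the law of large numbers make this $o_P(\sqrt m)$, proving the claim.

\paragraph{Summing over blocks.}
Over a round, $\tX$ takes $m$ steps with input law $\mu^m$ and then some steps with fresh inputs. In the contracting norm, its $n$th moment at the next round start is at most $\lambda$ times the current one plus $C_n$. Its moments at round starts are thus bounded uniformly in $j$ and $m$. The claim and the fourth-moment bound give $\sup_j\E\Delta_j^2=o(m)$.

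The $\Delta_j$ are martingale differences. By Doob's inequality, their partial sums over $K/m+1$ rounds have expected squared maximum at most $(K/m+1)\,o(m)$. It remains to allow $n$ to fall inside a block. By the fourth-moment bound, the largest within-block partial sum has second moment at most $C\{(K/m+1)m^2\}^{1/2}$, which is $o(K)$ for fixed $m$. Add the three contributions, divide by $K$, and let $K\to\infty$ and then $m\to\infty$.\qed

\subsection{Proof of Proposition~\ref{prop:impossible}}

We use analytic continuation of the power function, in the tradition of Linnik (1968). Suppose that the test uses $n$ observations, and let $\Phi(z)$ be its rejection probability under mean $z\in\R^2$. The Gaussian integral defining $\Phi$ extends to an entire function with
\[
|\Phi(z)|\le\exp(n\|\operatorname{Im}z\|^2/2).
\]
Since $\Phi\{\theta,\sin(\theta^3)\}=\alpha$ on an interval, the identity holds for all real $\theta$.

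Fix $y\in(-1,1)$. The equation $\sin(\theta^3)=y$ has at least $cr^3$ solutions in $[-r,r]$ for large $r$. Each is a zero of $z\mapsto\Phi(z,y)-\alpha$. By Jensen's formula, a nonzero entire function with the displayed growth has only $O(r^2)$ zeros in the disc of radius $r$. Hence $\Phi(\cdot,y)\equiv\alpha$. Thus $\Phi=\alpha$ on $\R\times(-1,1)$, and by analyticity on all of $\R^2$.\qed

\end{document}
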